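\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb R}
\newcommand{\Win}{W^{\mathrm{in}}}
\newcommand{\Wout}{W^{\mathrm{out}}}
\newcommand{\mcW}{\mathcal W}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcV}{\mathcal V}
\newcommand{\Sc}{S_{\mathrm{const}}}
\newcommand{\Copt}{C_{\mathrm{opt}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}

\title{\bf\large The limits of synaptic balancing: a sharp activity threshold for optimality among exactly equivalent rectified linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synaptic balancing minimizes the sensitivity of a recurrent network, defined as the mean squared norm of its Jacobian, over all rescalings of its neurons. We ask how much more can be gained by adding neurons and rewiring. We compare a strongly connected, nondegenerate rectified linear network with every rectified linear network, of any size, that gives the same output on all inputs of all durations and has a well-defined sensitivity. If each neuron is active at most half of the time, none of these networks is less sensitive than the balanced one. The constant is sharp: at any activity level $1/2<r<1$, there are circuits in which rewiring with two additional neurons lowers the sensitivity by a factor approaching $r/(1-r)$. For the total synaptic cost, which is the part of the sensitivity on which balancing acts, we find the exact optimum at all activity levels, provided the recurrent and input weights span the state space. If in addition all neurons are equally active, balancing attains this optimum precisely up to a critical level determined by the weight matrix. For Gaussian matrices of size $N$ and rank $k$, the probability that this level equals $1/2$ falls from one to zero at $k\sim\sqrt{N/2}$.
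\end{abstract}

\section{Introduction}

Circuits that carry out the same computation can differ greatly in how strongly they react to noise. Stock, Harvey, Ocko and Ganguli \cite{stock} turned this freedom into a plasticity rule. In a recurrent network with a homogeneous nonlinearity, one may multiply the inputs of a neuron and divide its outputs by the same positive number. Their rule, synaptic balancing, uses local signals to find the rescaling that minimizes a measure of sensitivity to noise. Its equilibria are the balanced matrices of numerical linear algebra \cite{osborne,eaves}, and related procedures minimize weight norms over rescalings of feedforward networks \cite{enorm,saul}.

The guarantee in \cite{stock} is relative to an $N$-parameter family of networks, as are the bounds given there on the optimal cost. The set of all networks with a given input-output map is much larger. Neurons can be duplicated or reversed in sign, and pairs of rectified units can carry arbitrary linear combinations of the state. For linear networks, Stock et al.\ raise the question of how general similarity transformations compare with diagonal ones. In a nonlinear network the corresponding question is whether any change of architecture can outperform balancing.

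Here we show that the answer depends on how often the neurons are active. Under the nondegeneracy conditions of \S\ref{sec:copies}, a balanced rectified linear network whose neurons are each active at most half of the time has the least sensitivity of all exactly equivalent networks for which sensitivity is defined. In this regime a local rule that never creates a synapse solves an optimization problem over all sizes and wiring diagrams. The regime is of biological interest, since firing in many cortical populations is sparse \cite{barth}. Above one half the conclusion can fail, and we determine by how much.

The closest earlier results concern feedforward networks. With one hidden layer, the symmetries arising from duplication and from the identity $\phi(x)-\phi(-x)=x$ are well understood \cite{petzka,martinelli,ramakrishnan}, and Theiss et al.\ \cite{theiss} study minimum-norm parameters within the resulting orbits. Lower bounds on weight norms that hold at every width follow from the fact that each kink of the function must be supplied by some neurons \cite{savarese,ongie}. We borrow both ideas. Identifiability has also been studied for deep rectified linear networks \cite{grillo} and, classically, for sigmoidal recurrent networks \cite{albertini}. Our problem has two further difficulties. The state of a recurrent network cannot be chosen freely, so kinks must be located within the reachable set of an arbitrary competitor. Moreover, sensitivity weights each synapse by presynaptic activity, and so distinguishes a neuron from its mirror image. This weighting is the source of the threshold.

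\subsection{Outline of this paper}

In \S\ref{sec:copies} we state our assumptions and describe the structure of an equivalent network. In \S\ref{sec:lower} we prove the lower bound on sensitivity, and in \S\ref{sec:example} we show that it is sharp. In \S\ref{sec:formula} we reduce the optimal total cost to a finite-dimensional problem, which we use in \S\ref{sec:critical} to study the critical activity level of a given weight matrix. Extensions and limitations are discussed in \S\ref{sec:general}. The longer proofs are in the appendices.

\section{An equivalent network contains a copy of every neuron}
\label{sec:copies}

\subsection{Recurrent network model}

We use the model of \cite{stock}, with time measured in units of the neural time constant. A network $\mcW=(\Win,J,\Wout)$ of $N$ neurons obeys
\begin{equation}\label{eq:model}
\dot x=-x+J\phi(x)+\Win u,\qquad y=\Wout x,\qquad x(0)=0,
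\end{equation}
where $\phi(x)=\max(x,0)$ acts element-wise and $u$ is piecewise continuous. Two networks, possibly of different sizes, are \emph{equivalent} if their outputs agree for every input of every duration. Matrix norms and inner products are Frobenius, and $J_j=Je_j$ denotes a column.

A \emph{task} is a probability distribution over inputs on an interval $[0,T]$. Averages and the phrase ``almost surely'' refer to a random input and a uniformly random time. A network is \emph{regular} if, almost surely, every neuron with an outgoing recurrent synapse has nonzero state. This says exactly that the Jacobian of \eqref{eq:model} exists almost surely. The Jacobian is then $-I+JD$, where $D=\diag(\mathbf 1_{x_j>0})$.

The \emph{activity level} of neuron $j$ is $r_j=\Pr(x_j>0)$, and we put $R=\diag(r_j)$. The sensitivity $S$ and total cost $C$ of \cite{stock} are
\begin{equation}\label{eq:S}
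S=\big\langle\|-I+JD\|^2\big\rangle=C+\Sc,\qquad
C=\sum_{ij}r_jJ_{ij}^2,\qquad \Sc=N-2\Tr(JR).
\end{equation}

For positive diagonal $\Delta$, the \emph{rescaling} $(\Delta\Win,\Delta J\Delta^{-1},\Wout\Delta^{-1})$ has state $\Delta x$. It is equivalent to $\mcW$ and has the same $r_j$ and $\Sc$. For a nonnegative vector $\alpha$ define
\[
C^*(\alpha)=\inf_{\Delta}\sum_{ij}\alpha_j\,(\Delta J\Delta^{-1})_{ij}^2 .
\]
When the graph of $J$ is strongly connected and all $r_j>0$, synaptic balancing converges to a rescaling whose recurrent matrix $J^*$ is the unique one attaining $C^*(r)$ \cite{stock}. The balanced network thus has sensitivity $C^*(r)+\Sc$.

\subsection{Nondegenerate networks and their competitors}

We call a network with $N\ge2$ \emph{nondegenerate} on a task if:
\begin{enumerate}
\item[(N1)] it is regular, $J$ is strongly connected, all $r_j>0$, and $\Wout J\ne0$;
\item[(N2)] for $i\ne j$ there is no constant $c$ such that $x_i=cx_j$ almost surely;
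\item[(N3)] each neuron either has a nonzero row in $\Win$ or, on a set of trials of positive probability, crosses zero with nonzero speed at a time in $(0,T)$ at which the input is continuous.
\end{enumerate}
These conditions allow a single input, a single output, and sparse or low-rank connectivity.

A \emph{competitor} is any regular network equivalent to $\mcW$. It need not be nondegenerate. We write $M$ for its size, $z$ for its state and $K$ for its recurrent matrix, and we mark its other quantities with primes.

\begin{proposition}[Copies]\label{prop:copies}
Let $\mcW$ be nondegenerate and fix a competitor. After a suitable rescaling of $\mcW$, there are disjoint nonempty sets $\mcT_1,\dots,\mcT_N$ of competitor neurons, an $M\times N$ matrix $P$ whose $j$th column is a unit vector with support $\mcT_j$, and a subspace $Z\subseteq\reals^M$, such that:
\begin{enumerate}
\item[(a)] every $v\in Z$ agrees with $PP^Tv$ on $\mcT=\bigcup_j\mcT_j$;
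\item[(b)] almost surely, $z\in Z$ and $x=P^Tz$;
\item[(c)] the columns of $K|P|$ lie in $Z$, and $P^TK|P|=J$, where $|P|$ is the entrywise absolute value;
\item[(d)] almost surely, $KD'v\in Z$ and $P^TKD'v=JDP^Tv$ for all $v\in Z$;
\item[(e)] $P^TZ$ contains the columns of $J$ and of $\Win$.
\end{enumerate}
\end{proposition}

The proof is in \S\ref{app:copies}. By (a) and (b), a neuron $l\in\mcT_j$ satisfies $z_l=P_{lj}x_j$ on the task. We call it a positive or negative \emph{copy} of $j$ according to the sign of $P_{lj}$. Its activity level is $r_j$ in the first case and $1-r_j$ in the second. Part (c) says that the synapses among the copies must account for all of $J$, whatever the other neurons do.

\section{Sparse activity makes balancing optimal among competitors}
\label{sec:lower}

We now state the main lower bound.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $\mcW$ be nondegenerate and put $\rho_j=\min(r_j,1-r_j)$. Every competitor, of any size, satisfies
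\begin{equation}\label{eq:lower}
C'\ge C^*(\rho),\qquad S'\ge C^*(\rho)+\Sc .
\end{equation}
In particular, if all $r_j\le1/2$, the balanced network minimizes both total cost and sensitivity among all competitors. If all $r_j<1/2$, every competitor of minimal sensitivity has $K=J^*\oplus I_{M-N}$, up to a permutation of its neurons.
\end{proposition}

The second inequality does not follow from the first, because a competitor could try to lower its sensitivity through the trace term in \eqref{eq:S}. The proof shows that any such gain is paid for by the added neurons.

\begin{proof}
Rescale $\mcW$ as in Prop.~\ref{prop:copies}. Let $Z_0=Z\cap\ker P^T$. By (a), vectors in $Z_0$ vanish on $\mcT$. Let $Z_1$ be the orthogonal complement of $Z_0$ in $Z$, let $\Pi$ be the orthogonal projector onto $Z_1$, and put $\Theta=I-\Pi$. Then $P^T\Pi v=P^Tv$ for $v\in Z$, and $P^T$ maps $Z_1$ isomorphically onto $P^TZ$. With $\Sigma=\diag(\sqrt{r'_l})$,
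\begin{equation}\label{eq:split}
S'=\|\Pi K\Sigma\|^2-2\Tr(\Pi K\Sigma^2)+\Big[\|\Theta K\Sigma\|^2-2\Tr(\Theta K\Sigma^2)+M\Big].
\end{equation}
We treat the three terms in turn.

Every copy of $j$ has activity level at least $\rho_j$. The Cauchy--Schwarz inequality, the fact that $P^T$ is a contraction, and (c) give
\begin{equation}\label{eq:first}
\|\Pi K\Sigma\|^2\ge\sum_j\rho_j\sum_{l\in\mcT_j}\|\Pi Ke_l\|^2
\ge\sum_j\rho_j\big\|\Pi K|P|e_j\big\|^2
\ge\sum_j\rho_j\|J_j\|^2\ge C^*(\rho).
\end{equation}
Since $C'=\|K\Sigma\|^2$, this proves the bound on $C'$.

Averaging (d) shows that $P^T\Pi K\Sigma^2v=JRP^Tv$ for $v\in Z_1$. Hence the restriction of $\Pi K\Sigma^2$ to $Z_1$ is similar to the restriction of $JR$ to $P^TZ$. Each of these subspaces contains the range of the corresponding matrix, the second by (e). Therefore
\begin{equation}\label{eq:second}
\Tr(\Pi K\Sigma^2)=\Tr(JR).
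\end{equation}

For each $j$, choose a unit vector $\nu_j$ supported in $\mcT_j$ such that $\Sigma\nu_j$ is a multiple of $|P|e_j$. If $\Sigma$ is singular on $\mcT_j$, take the multiple to be zero. By (c), $\Theta K\Sigma\nu_j$ lies in $Z_0$, so $\nu_j^T\Sigma\Theta K\Sigma\nu_j=0$. The projector $\Omega=I-\sum_j\nu_j\nu_j^T$ has rank $M-N$, and
\[
\Tr(\Theta K\Sigma^2)=\Tr(\Omega\Sigma\Theta K\Sigma)=\langle\Sigma\Omega,\Theta K\Sigma\rangle .
\]
The bracket in \eqref{eq:split} therefore equals
\begin{equation}\label{eq:third}
\|\Theta K\Sigma-\Sigma\Omega\|^2-\|\Sigma\Omega\|^2+M\ \ge\ N,
\end{equation}
where we used $0\preceq\Sigma\preceq I$. Substituting \eqref{eq:first}--\eqref{eq:third} into \eqref{eq:split} proves \eqref{eq:lower}.

Finally, suppose that all $r_j<1/2$ and that $S'$ is minimal, so that \eqref{eq:first} and \eqref{eq:third} are equalities. Then $\|\Sigma\Omega\|^2=M-N$, so the range of $\Omega$ is supported on neurons of activity level one. No copy is such a neuron. It follows that each $\mcT_j$ is a singleton, that $\Omega$ is the coordinate projector onto the complement of $\mcT$, and that $\Sigma$ is invertible with $\Sigma\Omega=\Omega$. Equality in \eqref{eq:third} now gives $\Theta K=\Omega$. Since no column of $J$ vanishes, equality in \eqref{eq:first} forces every copy to be positive, and gives $\Pi K\Omega=0$, $\Pi KP=PJ$ and $J=J^*$. Thus $K=PJ^*P^T+\Omega$.
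\end{proof}

If the largest activity level $r$ lies in $(1/2,1)$, then $\rho_j\ge r_j(1-r)/r$ for all $j$. In that case no competitor improves on the balanced total cost by a factor greater than $r/(1-r)$.

\section{Two additional neurons can outperform balancing above one half}
\label{sec:example}

The appearance of $1-r_j$ in \eqref{eq:lower} suggests replacing a neuron that is usually active by a negative copy, which fires only when the original is silent. The linear signal lost in this exchange must be carried by other neurons. This can be done almost for free in an excitatory-inhibitory pair of the kind studied by Murphy and Miller \cite{murphy}.

\begin{proposition}[Sharpness]\label{prop:example}
For all $1/2<r<1$ and $w,\varepsilon>0$, there are a task and a nondegenerate, balanced two-neuron network with $r_1=r_2=r$ and $S=4rw^2+2$, which has a four-neuron competitor with
\[
C'=4(1-r)w^2+\varepsilon=C^*(\rho)+\varepsilon,\qquad S'=C'+4=C^*(\rho)+\Sc+2+\varepsilon .
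\]
In particular, $S/S'\to r/(1-r)$ as $w\to\infty$.
\end{proposition}

\begin{proof}
Take
\[
J=w\begin{pmatrix}1&-1\\1&-1\end{pmatrix},\qquad \Win=\begin{pmatrix}2\\1\end{pmatrix},\qquad y=x_1,
\]
and let the input be the constant $+1$ with probability $r$ and the constant $-1$ otherwise. The difference $d=x_1-x_2$ obeys $\dot d=-d+u$. On positive trials $x_1>x_2>d>0$ for $t>0$. On negative trials $x=(2d,d)$ with $d<0$. Hence the network is nondegenerate with $r_1=r_2=r$. It is balanced because $|J_{12}|=|J_{21}|$, and it has $C=4rw^2$ and $\Sc=2$.

For $\gamma>0$ put $z=(-x_1,-x_2,\gamma d,-\gamma d)$. Then
\[
\phi(x_1)-\phi(x_2)=\phi(z_1)-\phi(z_2)+\gamma^{-1}\big(\phi(z_3)-\phi(z_4)\big).
\]
So for every input, $z$ is the state of the network with input weights $(-2,-1,\gamma,-\gamma)^T$, output $-z_1$, and
\[
K=-w\,(1,1,0,0)^T\,(1,-1,\gamma^{-1},-\gamma^{-1}).
\]
This network is regular, with activity levels $(1-r,1-r,r,1-r)$. Its trace term vanishes and $C'=4(1-r)w^2+2w^2/\gamma^2$. Choose $\gamma^2=2w^2/\varepsilon$.
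\end{proof}

\section{A finite-dimensional formula gives the optimal total cost}
\label{sec:formula}

The example generalizes. For any $N\times N$ matrix $L$,
\begin{equation}\label{eq:three}
J\phi(x)=(J-L)\phi(x)+L\phi(-x)+Lx .
\end{equation}
The three terms can be carried by positive copies, negative copies and a linear population. We now show that, for the total cost, no other design is needed.

Let $A=\diag(a_j)$ and $B=\diag(b_j)$ be positive diagonal matrices and let $Q$ be positive definite. They describe the squared scales of the three populations. Put $G=A+B+Q$ and $\|v\|_G^2=v^TGv$, and define
\begin{equation}\label{eq:Psi}
\Psi(A,B,Q,L)=\sum_j\left[\frac{r_j}{a_j}\|J_j-L_j\|_G^2+\frac{1-r_j}{b_j}\|L_j\|_G^2\right]+\Tr\big(GLQ^{-1}L^T\big).
\end{equation}
Let $\Copt$ denote the infimum of $C'$ over all competitors.

\begin{proposition}[Optimal cost]\label{prop:formula}
Let $\mcW$ be nondegenerate. For every $\eta>0$ there is a competitor with $4N+3$ neurons and $C'\le\inf\Psi+\eta$. If the columns of $J$ and $\Win$ together span $\reals^N$, then
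\[
\Copt=\inf_{A,B,Q,L}\Psi(A,B,Q,L).
\]
\end{proposition}

The proof is in \S\ref{app:formula}. Under the spanning condition, the optimum therefore depends on the task only through the $N$ numbers $r_j$.

The formula connects the two optimization problems contrasted in \cite{stock}. When all $r_j\le1/2$, its value is the optimum over diagonal similarities. When all $r_j=1$, minimizing \eqref{eq:Psi} over $L$ gives $\Tr\big(GJ(A+Q)^{-1}J^T\big)$. This is at least $\Tr(GJG^{-1}J^T)$, with equality in the limit $B\to0$. Hence in that case
\begin{equation}\label{eq:mirsky}
\inf\Psi=\inf_{G\succ0}\big\|G^{1/2}JG^{-1/2}\big\|^2=\sum_i|\lambda_i(J)|^2 ,
\end{equation}
which is the optimum over all similarities. The last equality is classical \cite{mirsky}. Schur's inequality gives one direction. For the other, pass to real Schur form, make the diagonal blocks normal by a similarity, and scale the remaining blocks towards zero.

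\section{Each weight matrix has a critical activity level}
\label{sec:critical}

Prop.~\ref{prop:example} shows that one half is the right threshold in the worst case. To learn whether that case is exceptional, we fix $J$ and give all neurons the same activity level $r$. The balanced matrix $J^*$ then does not depend on $r$.

\begin{proposition}[Critical level]\label{prop:critical}
For each strongly connected $J$ with $N\ge2$ there is a number $r_c(J)\in[1/2,1]$ with the following property. Let a nondegenerate network have recurrent matrix $J$ and common activity level $r$. If $r>r_c$, some competitor has lower total cost than the balanced network. If $r\le r_c$ and the columns of $J$ and $\Win$ span $\reals^N$, none does. Moreover:
\begin{enumerate}
\item[(i)] $r_c=1$ if and only if $J^*$ is normal;
\item[(ii)] $r_c=1/2$ if and only if $JEJ=0$ for some nonzero, nonnegative diagonal matrix $E$.
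\end{enumerate}
\end{proposition}

The proof is in \S\ref{app:critical}. The condition in (ii) says that, for some weighting of the intermediate neurons, the two-synapse pathways between every pair of neurons cancel. For random low-rank connectivity, a common model of task-related dynamics \cite{mastrogiuseppe}, its probability can be computed exactly.

\begin{proposition}[Random low-rank networks]\label{prop:random}
Let $N\ge2$ and $1\le k\le N$. Let $J_{ij}=m_i^Tn_j$, where all $m_i,n_j$ are independent standard Gaussian vectors in $\reals^k$. Then
\[
\Pr\big(r_c(J)=\tfrac12\big)=\Pr\big(\mathrm{Binomial}(N-1,\tfrac12)\ge k^2\big).
\]
For fixed $\varepsilon>0$ and $N\to\infty$, this tends to one if $k\le(1-\varepsilon)\sqrt{N/2}$ and to zero if $k\ge(1+\varepsilon)\sqrt{N/2}$.
\end{proposition}

\begin{proof}
With probability one, $J$ has no zero entry and both of its factors have rank $k$. Then $JEJ=0$ if and only if $\sum_jE_{jj}\,n_jm_j^T=0$. So $r_c=1/2$ if and only if the origin lies in the convex hull of the $N$ points $n_jm_j^T\in\reals^{k\times k}$.

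Wendel's theorem \cite{wendel} concerns $N$ independent samples from a distribution on $\reals^d$ that is symmetric about the origin and gives no mass to hyperplanes through it. It states that their convex hull misses the origin with probability $2^{1-N}\sum_{i<d}\binom{N-1}{i}$. Our points are symmetric, and a nonzero bilinear form in $(n_j,m_j)$ vanishes with probability zero. The theorem thus applies with $d=k^2$. The limits follow from the law of large numbers.
\end{proof}

\section{Generalizations and limitations}
\label{sec:general}

\subsection{Other homogeneous nonlinearities and costs}

The bounds \eqref{eq:lower} extend to $\phi(x)=\max(x,ax)$ with $-1\le a<1$. In \eqref{eq:S}, $r_j$ is then replaced by the mean squared gain in $C$ and by the mean gain in $\Sc$, and $\rho_j$ becomes the smaller of $r_j+a^2(1-r_j)$ and $(1-r_j)+a^2r_j$. Prop.~\ref{prop:copies} holds with $D=\diag\phi'(x)$, since the jump in slope used in its proof is simply multiplied by $1-a$. In the proof of Prop.~\ref{prop:lower}, let $\Sigma$ contain the root mean square gains. The mean gains form a matrix $\Sigma\Upsilon$, with $\Upsilon$ a diagonal contraction. This matrix replaces $\Sigma^2$ in the traces, and $\Upsilon\Omega$ replaces $\Sigma\Omega$ in \eqref{eq:third}. Balancing is again optimal when all $r_j\le1/2$.

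For the unweighted costs $\sum_{ij}|J_{ij}|^p$, activity plays no role. By Prop.~\ref{prop:copies}(a,c), $\sum_{m\in\mcT_j}K_{lm}|P_{mj}|=P_{li}J_{ij}$ for $l\in\mcT_i$. For $0<p\le2$, the Cauchy--Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_p$ give
\[
\sum_{l\in\mcT_i,\ m\in\mcT_j}|K_{lm}|^p\ \ge\ |J_{ij}|^p\,\|Pe_i\|_p^p\big/\|Pe_j\|_p^p .
\]
Thus no competitor of a nondegenerate network improves on the best rescaling. For $p>2$, replacing each neuron by $n$ identical copies multiplies the cost by $n^{2-p}$, so the infimum is zero.

\subsection{Scope of the results}

Sensitivity measures the instantaneous response of the dynamics to a perturbation. It does not charge for input or output weights, and it differs from the accumulated output variance studied, for example, in \cite{qian}. We make no claim about the latter. Our lower bounds require exact equivalence at all durations, which rescaling provides. They do not cover networks that agree only approximately, only on the task inputs, or only up to a fixed time. Props.~\ref{prop:formula}--\ref{prop:random} concern $C$. Above one half, we have determined the optimum of $S$ only in the example of \S\ref{sec:example}, and there only to within an additive $2$. Finally, we do not propose a local rule that builds the improved networks.

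\section{Summary}

We compared synaptic balancing of a nondegenerate rectified linear network with all regular, exactly equivalent networks. When no neuron is active more than half of the time, the rule of \cite{stock} already attains the least possible sensitivity, so growth and rewiring offer no further gain. At higher activity, negative copies and linear pathways can do better. Under a spanning condition we found the optimal total cost exactly, and saw that it moves from the optimum over diagonal similarities to the optimum over all similarities as activity rises to one. For Gaussian connectivity of low rank and a common activity level, balancing typically stops minimizing the total cost as soon as that level exceeds one half.

\appendix

\section{Existence of copies}
\label{app:copies}

Here we prove Prop.~\ref{prop:copies}. Run the two networks on the same input. The joint state $q=(x,z)$ obeys \eqref{eq:model} with recurrent matrix $\hat J=J\oplus K$ and stacked input matrix $\hat W$. Let $\mcR$ be the set of joint states reachable from the origin in any finite time. It is invariant under the dynamics and, by homogeneity, under multiplication by positive numbers.

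\subsection{The reachable set has a smallest cover by subspaces}

Finite unions of linear subspaces are closed under finite intersection. They are algebraic sets, so by Hilbert's basis theorem every descending chain of them stabilizes. Hence there is a smallest such union containing $\mcR$. Write it as $\mcV=V_1\cup\dots\cup V_n$, with no $V_i$ contained in another. A real vector space is not a finite union of proper subspaces, so this decomposition is unique. Put
\[
V=V_1,\qquad \mcR^\circ=\mcR\setminus(V_2\cup\dots\cup V_n)\subseteq V.
\]
We record three facts.

\begin{enumerate}
\item[(F1)] \emph{$\mcR^\circ$ is not covered by finitely many proper subspaces of $V$.} Otherwise they could replace $V_1$, contradicting minimality.
\item[(F2)] \emph{If $b$ is a column of $\hat W$, then $\mcR+\reals b$ lies in the closure of $\mcR$, and $b$ lies in every $V_i$.} The first claim follows by applying short input pulses. For the second, minimality provides a point $v\in\mcR$ that lies in $V_i$ and in no other component. For small $s$ the point $v+sb\in\mcV$ also avoids the other components, so it lies in $V_i$.
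\item[(F3)] \emph{If $\lambda\perp V$, then $\lambda^T\hat J\phi(v)=0$ for all $v\in\mcR^\circ$.} The trajectory from $v$ with zero input remains in $\mcR^\circ$ for a short time, so its initial velocity $-v+\hat J\phi(v)$ lies in $V$.
\end{enumerate}

\subsection{Task trajectories lie in every component}

We do not claim that $n=1$. Instead we use regularity to show that the task takes place within every $V_i$.

Call a trial \emph{good} if, for almost every $t$, all neurons of the joint network that have outgoing synapses have nonzero state. Almost every trial is good. Fix one, with trajectory $q(t)$. Let $\hat D(t)=D(t)\oplus D'(t)$, and let the invertible matrix $\Lambda(t)$ solve
\[
\dot\Lambda=(-I+\hat J\hat D)\Lambda,\qquad\Lambda(0)=I.
\]
For $v\in\mcR$ and $\varepsilon>0$, let $q_\varepsilon$ be the solution with the same input and initial state $\varepsilon v$. Then $q_\varepsilon(t)\in\mcR$. Moreover, uniformly on $[0,T]$,
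\begin{equation}\label{eq:lin}
q_\varepsilon(t)=q(t)+\varepsilon\Lambda(t)v+o(\varepsilon).
\end{equation}
Indeed, $(q_\varepsilon-q)/\varepsilon$ is bounded by Gr\"onwall's inequality. It satisfies the linearized equation up to a bounded error, which for almost every $t$ vanishes once $\varepsilon$ is small. Dominated convergence and a second use of Gr\"onwall's inequality give \eqref{eq:lin}.

Fix $t$, and let $\mcV_t$ be the union of the components that contain $q(t)$. Some $V_i$ contains $q_\varepsilon(t)$ along a sequence $\varepsilon\to0$. By \eqref{eq:lin} it contains both $q(t)$ and $\Lambda(t)v$. Thus $\mcR\subseteq\Lambda(t)^{-1}\mcV_t$, and minimality gives
\[
\Lambda(t)\mcV\subseteq\mcV_t\subseteq\mcV.
\]
The descending chain $\Lambda(t)^m\mcV$, $m\ge0$, stabilizes and $\Lambda(t)$ is invertible, so both inclusions are equalities. Hence $q(t)$ lies in every component, and $\Lambda(t)$ permutes the components. By continuity in $t$, the permutation is the identity. Differentiating the relation $\Lambda(t)v\in V$ for $v\in V$ gives the last of the following conclusions:
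\begin{equation}\label{eq:inv}
q(t)\in V_i\ \text{ and }\ \Lambda(t)V_i=V_i\quad\text{for all $i,t$};\qquad
\hat J\hat D(t)V\subseteq V\quad\text{for almost all $t$}.
\end{equation}

\subsection{Kinks must cancel}

Fix an original neuron $j$. By \eqref{eq:inv} and (N1), the coordinate $x_j$ does not vanish identically on $V$. Let $\mathcal I$ be the set of joint coordinates $l$ such that $q_l=p_lx_j$ on $V$ for some constant $p_l$, possibly zero. Set $p_l=0$ for $l\notin\mathcal I$. By (N2), $j$ is the only original neuron in $\mathcal I$, so $p=(e_j,p^{(j)})$ for some $p^{(j)}\in\reals^M$. We claim that
\begin{equation}\label{eq:kink}
\hat J|p|=\big(J_j,\ K|p^{(j)}|\big)\in V .
\end{equation}
Let $\lambda\perp V$, $c=\hat J^T\lambda$ and $\psi(q)=c^T\phi(q)$. By (F3), $\psi$ vanishes on the closure of $\mcR^\circ$. We must show that $c^T|p|=0$.

We choose a point $q^0$, a direction $b$ and a matrix $\Lambda$ using (N3). If neuron $j$ receives external input, let $q^0=0$ and $\Lambda=I$, and let $b$ be a column of $\hat W$ with $b_j\neq0$. Otherwise take a good trial on which $j$ crosses zero at a time $t_0$ as in (N3), and let $q^0=q(t_0)$, $b=\dot q(t_0)$ and $\Lambda=\Lambda(t_0)$. In both cases $q^0_j=0$ and $b_j\ne0$. By (F2) and \eqref{eq:inv}, $q^0$ and $b$ lie in every $V_i$, and $\Lambda V_i=V_i$.

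For $v\in\mcR^\circ$ and $s\in\reals$, the closure of $\mcR$ contains points of the form
\[
q^0+\varepsilon(\Lambda v+sb)+o(\varepsilon),\qquad\varepsilon\downarrow0 .
\]
In the first case this follows from (F2). In the second, evaluate \eqref{eq:lin} at time $t_0+\varepsilon s$. For $i\ge2$ we have $\Lambda v\notin V_i$, so for small $\varepsilon$ these points lie outside $V_i$. They therefore belong to the closure of $\mcR^\circ$, where $\psi=0$. Since $\psi$ is Lipschitz, its one-sided derivative at $q^0$ in the direction $\Lambda v+sb$ is zero. Writing $\delta=\Lambda v$, we obtain
\begin{equation}\label{eq:line}
\sum_{l:\,q^0_l=0}c_l\,\phi(\delta_l+sb_l)+\sum_{l:\,q^0_l>0}c_l\,(\delta_l+sb_l)=0\qquad\text{for all }s\in\reals .
\end{equation}

For $l\notin\mathcal I$, the equation $b_j\delta_l=b_l\delta_j$ defines a proper subspace of $V$. By (F1) we can choose $v$ so that $\delta$ avoids all of these subspaces. At $s_0=-\delta_j/b_j$, the vanishing coordinates of $\delta+s_0b$ are then exactly those in $\mathcal I$. For these coordinates $q^0_l=0$ and $b_l=p_lb_j$, because $q^0,b\in V$. The slope of the left side of \eqref{eq:line} therefore jumps by $|b_j|\sum_lc_l|p_l|$ at $s_0$. The jump must be zero, which proves \eqref{eq:kink}.

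\subsection{Every neuron has a copy}

Let $\mcT_j$ be the support of $p^{(j)}$. These sets are disjoint by (N2). The difference of the two outputs is a linear function of $q$ that vanishes on $\mcR$, and hence on $V$.

Suppose $\mcT_j$ is empty. Then \eqref{eq:kink} gives $(J_j,0)\in V$. It follows that $\Wout J_j=0$, and that $J_{ij}=0$ whenever $\mcT_i$ is nonempty. Since $\Wout J\neq0$, some neuron has a copy, and every neuron presynaptic to a neuron with a copy also has one. By strong connectivity, all $\mcT_j$ are nonempty.

Rescale $x_j$ by the factor $\|p^{(j)}\|$, and let $P$ have columns $p^{(j)}/\|p^{(j)}\|$. In the new coordinates, every $(x,z)\in V$ satisfies $z=Px$ on $\mcT$, and so $x=P^Tz$. Let $Z$ be the projection of $V$ onto the $z$ coordinates. Then (a) holds, (b) and (d) follow from \eqref{eq:inv}, (c) follows from \eqref{eq:kink}, and (e) follows from (c) and (F2). \qed

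\section{The optimal total cost}
\label{app:formula}

Here we prove Prop.~\ref{prop:formula}. The infimum of $\Psi$ is unchanged by rescaling, because $\Psi$ is invariant under
\begin{equation}\label{eq:gauge}
(J,L)\mapsto(\Delta J\Delta^{-1},\Delta L\Delta^{-1}),\qquad X\mapsto\Delta^{-1}X\Delta^{-1}\quad\text{for }X=A,B,Q.
\end{equation}

\subsection{Lower bound}

Assume the spanning condition, fix a competitor, and use the notation of the proof of Prop.~\ref{prop:lower}. By Prop.~\ref{prop:copies}(e), $P^T$ maps $Z_1$ onto $\reals^N$. Let $U:\reals^N\to Z_1$ be its inverse. By (a), $U=P+\Gamma$, where the rows of $\Gamma$ indexed by $\mcT$ vanish. Write $P=P_+-P_-$ in terms of positive and negative parts, and put
\[
Y=P^T\Pi,\quad A=P_+^TP_+,\quad B=P_-^TP_-,\quad Q=\Gamma^T\Gamma,\quad L=YKP_- .
\]
The matrices $A$ and $B$ are diagonal with $A+B=I$, and $G=I+Q=U^TU$. Since $\Pi=UY$, we have $\|v\|\ge\|Yv\|_G$ for every $v\in\reals^M$. Therefore
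\begin{equation}\label{eq:CY}
C'=\big\langle\|KD'\|^2\big\rangle\ge\big\langle\|G^{1/2}YKD'\|^2\big\rangle .
\end{equation}
By (c), $YKP_+=J-L$. Almost surely, $D'P=P_+D-P_-(I-D)$, and $YKD'U=JD$ by (d). Subtracting, we find that almost surely
\begin{equation}\label{eq:L}
YKD'\Gamma=JD-(J-L)D+L(I-D)=L .
\end{equation}

Fix $\varepsilon>0$ and split the right side of \eqref{eq:CY} by columns. By the Cauchy--Schwarz inequality, the positive copies of $j$ contribute at least $r_j\|J_j-L_j\|_G^2/(a_j+\varepsilon)$, and its negative copies at least $(1-r_j)\|L_j\|_G^2/(b_j+\varepsilon)$. The matrix $\Gamma(Q+\varepsilon I)^{-1/2}$ is a contraction whose rows in $\mcT$ vanish. So by \eqref{eq:L} the remaining columns contribute at least $\|G^{1/2}L(Q+\varepsilon I)^{-1/2}\|^2$. As $G+3\varepsilon I\preceq(1+3\varepsilon)G$, we conclude that
\[
(1+3\varepsilon)\,C'\ge\Psi(A+\varepsilon I,\,B+\varepsilon I,\,Q+\varepsilon I,\,L)\ge\inf\Psi .
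\]
Now let $\varepsilon\to0$.

\subsection{Upper bound}

Fix $A,B,Q,L$. Carrying the linear term of \eqref{eq:three} by symmetric pairs of neurons would double its cost. We avoid this by adding an offset that keeps one member of each pair almost always active.

For a scalar $\mu$ and a vector $c$, define scalar signals starting from zero by
\[
\dot\xi=-\xi+\mu\xi+c^Tu,\qquad\dot\omega=-\omega+|\xi| .
\]
For every input, $\omega\ge0$. On the task, $x(t)\neq0$ almost surely, so $u$ is not almost everywhere zero on $[0,t]$. For such $u$ and $t$, the value $\xi(t)=\int_0^te^{(\mu-1)(t-t')}c^Tu(t')\,dt'$ is an analytic function of $(\mu,c)$, and it is not identically zero by uniqueness of the Laplace transform. By Fubini's theorem we may choose $(\mu,c)$, with $\mu$ arbitrarily small, so that $\xi\ne0$ almost surely. Then also $\omega>0$ almost surely.

For $s,\varepsilon>0$, put $\zeta=Q^{1/2}x+s\omega\mathbf 1$ and
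\[
z=\big(A^{1/2}x,\ -B^{1/2}x,\ \zeta,\ -\varepsilon\zeta,\ s^2\omega,\ s^3\xi,\ -s^3\xi\big)\in\reals^{4N+3},
\]
with blocks $z_1,\dots,z_7$. The recurrent drives of $x$, $\omega$ and $\xi$ are linear in $\phi(z)$:
\begin{align*}
J\phi(x)&=(J-L)A^{-1/2}\phi(z_1)+LB^{-1/2}\phi(z_2)
+LQ^{-1/2}\big[\phi(z_3)-\varepsilon^{-1}\phi(z_4)-s^{-1}\phi(z_5)\mathbf 1\big],\\
|\xi|&=s^{-3}\big[\phi(z_6)+\phi(z_7)\big],\qquad
\mu\xi=\mu s^{-3}\big[\phi(z_6)-\phi(z_7)\big].
\end{align*}
Since $z$ is linear in $(x,\omega,\xi)$, these identities define a network of the form \eqref{eq:model} whose state is $z$ for every input. With output $\Wout A^{-1/2}z_1$, it is equivalent to $\mcW$. The events $\{\zeta_i=0,\ \omega>0\}$ are disjoint for distinct $s$, so the network is regular for all but countably many $s$.

The drive of $x$ enters the first four blocks through the stacked matrix $(A^{1/2};-B^{1/2};Q^{1/2};-\varepsilon Q^{1/2})$, whose Gram matrix is at most $(1+\varepsilon^2)G$. The outgoing synapses of blocks 1 to 3 therefore cost at most $(1+\varepsilon^2)\Psi$. As $s\to\infty$ with the other parameters fixed, those of block 4 cost $O\big(\sum_i\Pr(\zeta_i<0)\big)$, which tends to zero. Those of block 5 cost $O(s^{-2})$, and those of blocks 6 and 7 together cost $2\mu^2+O(s^{-2})$. Hence
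\[
\limsup_{s\to\infty}C'\le(1+\varepsilon^2)\Psi+2\mu^2 .
\]
Taking $\varepsilon$ and $\mu$ small completes the proof. \qed

\section{The critical activity level}
\label{app:critical}

Here we prove Prop.~\ref{prop:critical}. Set all $r_j=r\in(0,1]$ and write $C_1=\|J^*\|^2$, so that the balanced cost is $rC_1$. Taking $L=0$ and $B,Q\to0$ shows that $\inf\Psi\le rC_1$. If $r\le1/2$, then
\[
\Psi/r\ \ge\ \sum_j\frac{\|J_j\|_G^2}{a_j+b_j}\ \ge\ \sum_{ij}\frac{a_i+b_i}{a_j+b_j}J_{ij}^2\ \ge\ C_1 .
\]
For fixed $A,B,Q,L$, the quantity $\Psi/r$ is continuous and nonincreasing in $r$. The set of $r$ for which $\inf\Psi=rC_1$ is therefore an interval $(0,r_c]$ with $r_c\ge1/2$. This defines $r_c(J)$, and the statements about competitors follow from Prop.~\ref{prop:formula}.

By \eqref{eq:mirsky}, $r_c=1$ if and only if $\|J^*\|^2=\sum_i|\lambda_i|^2$. Equality holds in Schur's inequality exactly for normal matrices, which proves (i).

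\subsection{Cancellation forces the critical level to one half}

Suppose $JEJ=0$ with $E$ as in (ii). This condition is invariant under rescaling, so we may assume $J=J^*$, and also $E\preceq I/2$. Put $L=JE$, and let $F$ be the orthogonal projector onto the row space of $L$. Then $FJ=0$ because $LJ=0$. Choose
\[
A=I-E,\qquad B=E+\varepsilon I,\qquad Q=sF+\varepsilon I .
\]
On the range of $J$, the matrix $G$ acts as $(1+2\varepsilon)I$. Hence
\[
\frac{\Psi}{1+2\varepsilon}\le\sum_j\big[r(1-E_{jj})+(1-r)E_{jj}\big]\|J_j\|^2+\frac{\|L\|^2}{s}.
\]
Letting $s\to\infty$ and $\varepsilon\to0$ gives $\inf\Psi\le rC_1-(2r-1)\sum_jE_{jj}\|J_j\|^2$. No column of $J$ vanishes, so $r_c=1/2$.

\subsection{Without cancellation the critical level is higher}

Suppose that no such $E$ exists. Let $\mathcal J$ be the set of rescalings $\tilde J$ of $J$ with $\|\tilde J\|^2\le2C_1$. This constraint bounds $\Delta_{ii}/\Delta_{jj}$ along each synapse, and hence for all $i,j$ by strong connectivity. So $\mathcal J$ is compact.

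For $\tilde J\in\mathcal J$ and $L\ne0$,
\[
\langle\tilde J,L\rangle<\sum_j\|\tilde J_j\|\,\|L_j\|+\|L\tilde J\|,
\]
because equality would require $L=\tilde JE$ with $E$ nonnegative diagonal, and $\tilde JE\tilde J=0$. By compactness and homogeneity in $L$, there is $\theta_0<1$ such that
\begin{equation}\label{eq:gap}
\langle\tilde J,L\rangle\le\theta_0\Big(\sum_j\|\tilde J_j\|\,\|L_j\|+\|L\tilde J\|\Big)\qquad\text{for all }\tilde J\in\mathcal J\text{ and all }L .
\end{equation}
Choose $r>1/2$ so close to $1/2$ that $\theta=\sqrt{(1-r)/r}$ is at least $\max(\theta_0,2^{-1/2})$.

Given $A,B,Q,L$, use \eqref{eq:gauge} to arrange that $A+B=I$, and call the rescaled recurrent matrix $\tilde J$. Split $G=I+Q$ in \eqref{eq:Psi}, and apply the inequality $\alpha^2/a_j+\beta^2/b_j\ge(\alpha+\beta)^2$ to each part. This gives
\begin{equation}\label{eq:last}
\Psi/r\ge\sum_j\big(\|\tilde J_j-L_j\|+\theta\|L_j\|\big)^2+\theta^2\|Q^{1/2}\tilde J\|^2+\|LQ^{-1/2}\|^2 .
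\end{equation}
The first sum is at least $\theta^2\|\tilde J\|^2$, which exceeds $C_1$ if $\tilde J\notin\mathcal J$. Suppose then that $\tilde J\in\mathcal J$. The last two terms of \eqref{eq:last} total at least $2\theta\|L\tilde J\|$. In the first sum, use $t^2\ge2t\|\tilde J_j\|-\|\tilde J_j\|^2$ and $\|\tilde J_j\|\,\|\tilde J_j-L_j\|\ge\|\tilde J_j\|^2-\langle\tilde J_j,L_j\rangle$. By \eqref{eq:gap},
\[
\Psi/r\ge\|\tilde J\|^2+2\Big[\theta\sum_j\|\tilde J_j\|\,\|L_j\|+\theta\|L\tilde J\|-\langle\tilde J,L\rangle\Big]\ge\|\tilde J\|^2\ge C_1 .
\]
Thus $r_c\ge r>1/2$, which completes the proof of (ii). \qed

\end{document}
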